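# A square-root law for component open supply on a quality ladder

Claude

*Autonomous unpublished manuscript*

**Abstract:** A manufacturer that owns a key component can sell it to rivals, who then add their own markups. We determine how much of the fully integrated profit it can secure with linear wholesale prices. Any number of single-product rivals compete in price on a quality ladder and have no outside option. The component owner commits to the prices of its own products, and each rival's quality exceeds the next lower quality by at most a fraction $\varepsilon$ of its own. For valuation distributions in the Caplin–Nalebuff class with finite mean, the worst-case share is exactly
$$\Gamma(\varepsilon)=\max_{N\ge1}\frac1N\sum_{i=1}^{N-1}(1-\varepsilon)^i=1-\sqrt{2\varepsilon}+O(\varepsilon).$$
A suitable policy earns this share in some pure equilibrium for arbitrary costs, and in every pure equilibrium when costs are convex in quality. No policy guarantees more, even if the owner selects among coarse correlated equilibria. With convex costs, and an owner that makes only the lowest quality, a loss of $O(\sqrt{\varepsilon\ln(1/\varepsilon)})$ is attainable for every distribution with finite mean and in every coarse correlated equilibrium.

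## 1. Introduction

The owner of a key technology, such as a vehicle battery, can sell end products, components, or both. Opening the component supply gives it access to product qualities that it cannot build itself. It also gives other firms control of their retail prices.

Zhu, Qian, Liu, and Lu (2021) study this choice with one exterior manufacturer and uniformly distributed valuations. In several of their equilibria the owner posts a price for an end product that nobody buys, in order to hold down the rival's price. With many rivals, the owner can also assign this role to some of *them*. A product used in this way, however, no longer helps to segment the market. This leads to two questions:

(1) What share of the integrated profit can open supply guarantee, whatever the number of manufacturers, their costs, and the shape of demand?

(2) Which manufacturers should sell, and which should only restrain the others?

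We keep the vertical preferences and the order of moves of Zhu et al. We omit their rival's outside option and their restriction against resale. The results are as follows, with $\varepsilon$ bounding the relative quality gap below each rival.

First, for Caplin–Nalebuff distributions with finite mean, we find the exact worst-case share for every ladder and every set of owned products (Proposition 3). This class contains all log-concave densities and all Pareto distributions with finite mean.

Second, our main result shows that the worst case over all ladders in this setting is exactly $\Gamma(\varepsilon)$ (Proposition 4). The guarantee does not depend on the number of firms or on the range of qualities, costs or valuations. Under convex costs it holds in every pure equilibrium of a policy with nonnegative wholesale prices. The loss is much larger than the gaps: gaps of 1% can cost the owner 13% of the integrated profit.

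Third, under convex costs and ownership of the lowest quality alone, the square-root rate holds up to a factor $\sqrt{\ln(1/\varepsilon)}$ for every distribution with finite mean and every coarse correlated equilibrium (Proposition 5).

Finally, for log-concave densities the loss can be reduced to $\varepsilon$ in a suitable pure equilibrium (Proposition 6).

Section 2 reviews the literature and Section 3 sets up the model. Section 4 states the results and Section 5 concludes. All proofs are in the Appendix.

## 2. Literature review

Three streams of research bear on the problem.

### 2.1. Component supply and dual channels

Venkatesh, Chintagunta, and Mahajan (2006) and Xu, Gurnani, and Desiraju (2010) compare the roles open to a proprietary component maker. The idea that a channel with no sales can discipline a retailer is due to Chiang, Chhajed, and Hess (2003). Ding et al. (2025) find a similar effect for a marketplace operator facing one seller and linear demand. Wadhwa and Kavitha (2026) study an encroaching supplier with one outside manufacturer. These papers solve particular markets with two sellers, whereas we seek guarantees over all markets in a class.

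### 2.2. Efficiency of linear prices

Double marginalization goes back to Spengler (1950). Perakis and Roels (2007) bound the loss from price-only contracts. Bernstein and Federgruen (2003) study wholesale prices that coordinate competing retailers, but coordination alone does not determine what the supplier keeps. Chen, Jiang, and Jasin (2026) bound the revenue loss from decentralized product pricing under diagonally dominant demand, with no upstream firm. Bai et al. (2025) bound a principal's loss from contracting through one intermediary. For regular distributions their ratio grows logarithmically with the range of values.

### 2.3. Market segmentation by quality

Our preferences are those of Mussa and Rosen (1978), and we use the decomposition into quality upgrades of Johnson and Myatt (2003). The distributional condition and its use for equilibrium existence come from Caplin and Nalebuff (1991). Villas-Boas (1998) studies product line design through a retailer. Bergemann et al. (2026) bound the loss from two-part tariffs for a seller that sets all final prices itself.

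The closest works are Zhu et al. (2021) and Chiang, Chhajed, and Hess (2003), whose zero-sales product is our basic instrument. In their models the restraining product belongs to the supplier, and there is one independent seller. The conflict between restraining rivals and segmenting the market along a ladder, which produces the square root, does not arise. To our knowledge the resulting share has not been determined before. Our proofs also borrow the shifting technique (Hochbaum and Maass 1985) and the method of summing fixed deviations (Roughgarden 2015).

## 3. Model setting

Table 1 lists the main notation.

Table 1. Notations

| Notation | Definition |
|---|---|
| $\theta_j,\ m_j$ | Quality and unit cost of product $j$ |
| $\Delta_j$ | Quality increment $\theta_j-\theta_{j-1}$ |
| $O$ | Set of products of the component owner $M$ |
| $g_j$ | Gap: $0$ if $j\in O$, and $\Delta_j$ otherwise |
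| $p_j,\ Q_j$ | Sale price and demand |
| $w_j,\ k_j$ | Unit margin of $M$, and $k_j=m_j+w_j$ |
| $S(y)$ | Mass of customers with valuation at least $y$ |
| $V,\ W$ | Profit of $M$ and total profit of the exterior manufacturers |
| $\Pi^*$ | Optimal profit of a firm that sets all prices |

### 3.1. Assumptions and game sequence

**Industry structure.** There are $n$ products with qualities $0<\theta_1<\dots<\theta_n$ and unit costs $m_j\ge0$. Each needs one component, which $M$ produces at zero cost. The products in $O$ belong to $M$. Each other product belongs to a separate exterior manufacturer with zero reservation profit. Product $0$ means no purchase, and $\theta_0=m_0=p_0=k_0=0$. Costs are *convex* if $(m_j-m_{j-1})/\Delta_j$ is nondecreasing in $j$.

For $0<\varepsilon<1$, the ladder is *$\varepsilon$-dense* if $g_j\le\varepsilon\theta_j$ for all $j$. Since $\Delta_1=\theta_1$, this requires $1\in O$.

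**Customer preferences.** A unit mass of customers has valuations $v\ge0$, with a distribution $F$ of finite mean. A customer maximizes $\theta_jv-p_j$ over the offered products and product $0$. Ties go to the higher quality. We write $F\in\mathcal C$ if $F$ has a density $f$ that is positive on an interval and zero elsewhere, with $f^{-1/2}$ convex on that interval. This is the one-dimensional Caplin–Nalebuff condition.

All data are common knowledge, and the game has three stages.

Stage 1 (Supply strategy). $M$ chooses the set $J$ of offered products.

Stage 2 (Owner's prices). $M$ publicly commits to a number $k_j\ge0$ for each $j\in J$. For an owned product, $k_j$ is its sale price. For an exterior product, $k_j$ is the manufacturer's total unit cost, so the wholesale price is $w_j=k_j-m_j$. We call $(J,k)$ a *policy*.

Stage 3 (Exterior prices). The supplied manufacturers simultaneously choose prices $p_j\ge k_j$.

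Manufacturer $j$ earns $(p_j-k_j)Q_j$ and $M$ earns $V=\sum_jw_jQ_j$. When prices are random, profits are expectations.

The *regret* of a manufacturer under a joint distribution of prices is the supremum of its gain from switching to one fixed price, or zero if that is negative. A *coarse correlated equilibrium* (CCE) is a distribution with no regret. Every pure or mixed Nash equilibrium is a CCE.

### 3.2. Demand functions

Given the other prices, product $j$ at price $p$ is bought by the types in $[a_j(p),b_j(p))$, where
$$a_j(p)=\max_{l<j}\frac{p-p_l}{\theta_j-\theta_l},\qquad b_j(p)=\min_{l>j}\frac{p_l-p}{\theta_l-\theta_j}.\tag{1}$$
Here $l$ ranges over $J\cup\{0\}$, an empty minimum is $\infty$, and $S(\infty)=0$. Hence $Q_j=(S(a_j)-S(b_j))^+$.

A customer's choice is nondecreasing and right-continuous in $v$. Let $y_j$ be the lowest type that buys quality at least $\theta_j$, with $y_j=\infty$ if there is none.

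For $c\ge0$ define
$$R(c)=\max_{y\ge c}\,(y-c)S(y).$$
When $R(c)>0$, let $x(c)$ be the largest maximizer. The function $R$ is nonincreasing and $x$ is nondecreasing.

Let $\bar m$ be the greatest convex function on $[0,\theta_n]$ with $\bar m(\theta_j)\le m_j$ for all $j$. Let $\bar c_j$ be its slope on $[\theta_{j-1},\theta_j]$. Product $j$ is *efficient* if $\bar m(\theta_j)=m_j$. Under convex costs all products are efficient.

**Lemma 1.** *At any prices, total revenue is $\sum_j\Delta_jy_jS(y_j)$, where terms with $y_j=\infty$ are zero. Moreover, $\Pi^*=\sum_j\Delta_jR(\bar c_j)$.*

A *chain* is a sequence $0=u_0<u_1<\dots<u_K\le n$. Its *block* $s$ consists of the products $u_{s-1}<j\le u_s$ and has width $D_s=\theta_{u_s}-\theta_{u_{s-1}}$. Put $c_s=(m_{u_s}-m_{u_{s-1}})/D_s$.

The chain is *admissible* if every $u_s$ is efficient and every $R(c_s)$ is positive. In that case $c_s\le\bar c_{u_s}$, and both $c_s$ and $x_s:=x(c_s)$ are nondecreasing in $s$. We set $x_{K+1}=\infty$.

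## 4. Model analysis

We work backward from the third stage.

### 4.1. The exterior manufacturers' pricing problem

The next lemma is essentially due to Caplin and Nalebuff (1991). We include a proof because prices here are unbounded.

**Lemma 2.** *Let $F\in\mathcal C$.*

i. *The function $1/Q_j$ is convex in $p_j$ where $Q_j>0$.*

ii. *If $R(c)>0$, then $(y-c)S(y)$ is strictly decreasing on $\{y\ge x(c):S(y)>0\}$.*

iii. *Every policy has a pure equilibrium.*

### 4.2. The component owner's pricing problem

A firm that sells only the products of an admissible chain, and sets all their prices, can earn $\sum_sD_sR(c_s)$. The owner can earn the same amount with each width $D_s$ reduced by a single gap.

**Proposition 1 (Profit from a chain).** *Let $F\in\mathcal C$ and fix an admissible chain.*

i. *For arbitrary costs, some policy has a pure equilibrium in which only chain products sell, $V+W=\sum_sD_sR(c_s)$, and*
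$$W\le\sum_s g_{u_s}R(c_s)\Big(1-\frac{S(x_{s+1})}{S(x_s)}\Big)^2.\tag{2}$$
*In particular,*
$$V\ge\sum_s(D_s-g_{u_s})R(c_s).\tag{3}$$

ii. *For convex costs, some policy with all $w_j\ge0$ satisfies (3) in every pure equilibrium.*

In part i, the product just below each seller is priced so that it would take customers as soon as that seller raised its price. With nonconvex costs, this may require a negative $w_j$ on a product that makes no sales.

The next result shows that, in the worst case, no other policy improves on (3). For $r\in[0,\infty)^n$ define
$$A(r)=\max_{\text{chains}}\ \sum_s(D_s-g_{u_s})\min_{1\le t\le s}r_{u_t},\qquad B(r)=\sum_j\Delta_j\max_{l\ge j}r_l.$$
Both functions are continuous and homogeneous of degree one.

**Proposition 2 (Limit on all policies).** *Fix the ladder, the set $O$, and $r\in(0,1]^n$. For $\eta>0$, consider the market with*
$$S(y)=\min\{1,y^{-1-\eta}\},\qquad m_j=r_j^{-1/\eta}.$$
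*Its distribution lies in $\mathcal C$. Let $V_\eta$ be the supremum of $V$ over all policies and all their CCE. Then*
$$\limsup_{\eta\to0}V_\eta\le A(r),\qquad\liminf_{\eta\to0}\Pi^*_\eta\ge B(r).$$

In these markets, any policy splits the manufacturers into groups with costs of comparable size. The best manufacturer in each group can always keep the profit on its own quality increment.

### 4.3. The component owner's supply strategy problem

It remains to choose the chain.

**Proposition 3 (Exact share for a given industry).** *Fix the ladder and $O$. Let $G$ be the largest number such that, for all $F\in\mathcal C$ and all costs, some policy has a pure equilibrium with $V\ge G\,\Pi^*$. Then*
$$G=\min_{r\ge0,\ r\ne0}\frac{A(r)}{B(r)}.$$
*The value is unchanged if CCE are allowed. It is positive if and only if $1\in O$.*

For example, suppose $M$ makes quality $1$ and a single rival makes quality $\theta$. Then $G=1/\theta$ if $\theta>1$, and $G=0$ if $\theta<1$.

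Write $\rho=1-\varepsilon$, so that $\Gamma(\varepsilon)=\max_{N\ge1}(\rho+\rho^2+\dots+\rho^{N-1})/N$. Our main result follows.

**Proposition 4 (The square-root law).** *Let $0<\varepsilon<1$.*

i. *For every $\varepsilon$-dense ladder, every $F\in\mathcal C$ and all costs, some policy has a pure equilibrium with $V\ge\Gamma(\varepsilon)\Pi^*$. If costs are convex, some policy with all $w_j\ge0$ achieves this bound in every pure equilibrium.*

ii. *Let $\theta_j=\rho^{1-j}$, $O=\{1\}$ and $\beta=(n-1)\varepsilon$. This ladder is $\varepsilon$-dense. For every $\delta>0$ there are $F\in\mathcal C$ and convex costs such that $\Pi^*>0$ and every CCE of every policy satisfies*
$$V\le\Big(\frac{1+\beta\,\Gamma(\varepsilon)}{1+\beta}+\delta\Big)\Pi^*.$$
*Letting $n\to\infty$ shows that the constant in part i is best possible.*

iii. *$\Gamma(\varepsilon)\ge1-\sqrt{2\varepsilon}$, and $\Gamma(\varepsilon)=1-\sqrt{2\varepsilon}+O(\varepsilon)$ as $\varepsilon\to0$.*

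The formula balances two losses. Suppose that one manufacturer in every $N$ sells. The sellers keep about $1/N$ of the profit, and the coarser product line loses about $N\varepsilon/2$. The sum is smallest near $N=\sqrt{2/\varepsilon}$. For instance, $\Gamma(0.1)\approx0.619$ with $N=5$, and $\Gamma(0.01)\approx0.866$ with $N=15$.

A loss of this order does not need a wide quality range. Taking $n-1=\lceil1/\varepsilon\rceil$ in part ii gives a loss of at least $(1-\Gamma)/2-\delta$, while $\theta_n/\theta_1$ tends to $e$ as $\varepsilon\to0$. The guarantee also cannot be obtained by keeping the supply closed. In the markets used for part ii, closed supply earns only about $\Pi^*/(1+\beta)$.

Outside $\mathcal C$, Lemma 2 is unavailable. A different policy still gives nearly the same rate.

**Proposition 5 (Arbitrary distributions and arbitrary equilibria).** *Let the ladder be $\varepsilon$-dense, with $O=\{1\}$ and $\varepsilon\le1/6$. Let costs be convex, and let $F$ be any distribution with finite mean. There is a policy with all $w_j\ge0$ under which every distribution of prices with total regret at most $\xi$ satisfies*
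$$V\ge\Big(1-10\sqrt{\varepsilon\ln(1/\varepsilon)}\Big)\Pi^*-\xi.$$
*In particular, the bound holds with $\xi=0$ in every CCE.*

The policy gives a discount that grows toward the top of each block. If a customer buys far below the intended quality, many manufacturers could then win that customer at a profit. By Proposition 4, the rate is optimal up to a constant and the factor $\sqrt{\ln(1/\varepsilon)}$.

**Proposition 6 (Log-concave densities).** *For every $\varepsilon$-dense ladder, every log-concave density and all costs, some policy has a pure equilibrium with $V+W=\Pi^*$ and $V\ge(1-\varepsilon)\Pi^*$.*

The square-root loss therefore cannot be seen in a model with uniform valuations.

## 5. Conclusion

We have determined what linear component prices guarantee on a quality ladder when rivals have no outside option. For the component owner there are three findings. (1) A positive guarantee over $\mathcal C$ and all costs requires it to control the lowest quality. (2) On an $\varepsilon$-dense ladder that one product is enough to secure the share $\Gamma(\varepsilon)$, and no larger share can be guaranteed. (3) On the worst ladders the guarantee is attained by letting about one manufacturer in $\sqrt{2/\varepsilon}$ sell, while the others restrain prices.

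We do not know whether the logarithm in Proposition 5 is needed, or whether the exact constant extends beyond $\mathcal C$. Positive outside options also remain to be treated, since a manufacturer that only restrains others earns nothing.

## Appendix. Proofs

We use the following summation by parts. For any numbers $h_j$ with $h_0=0$,
$$\sum_jh_jQ_j=\sum_j(h_j-h_{j-1})S(y_j).\tag{4}$$

### Proof of Lemma 1

Suppose that the choice jumps from product $i$ to product $l$ at type $y$. Then $y_{i+1}=\dots=y_l=y$ and $p_l-p_i=(\theta_l-\theta_i)y$. Type $0$ pays nothing. So a buyer of $j$ pays $\sum_{l\le j}\Delta_ly_l$, which gives the revenue formula.

By (4), total cost is at least $\sum_j\Delta_j\bar c_jS(y_j)$. Total profit is therefore at most $\sum_j\Delta_jR(\bar c_j)$.

Conversely, take an admissible chain, offer the products $j\le u_K$, and set
$$p_j-p_{j-1}=\Delta_jx_s\quad\text{for $j$ in block }s.\tag{5}$$
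The types in $[x_s,x_{s+1})$ buy $u_s$, and total profit is $\sum_sD_sR(c_s)$. For the chain of all efficient products $j$ with $R(\bar c_j)>0$, this equals the upper bound. ∎

### Proof of Lemma 2

We use the following case of Borell's (1975) theorem. If $f^{-1/2}$ is convex on its supporting interval, then any intervals $I,I'$ of positive measure and any $\lambda\in[0,1]$ satisfy
$$\frac1{F(\lambda I+(1-\lambda)I')}\le\frac\lambda{F(I)}+\frac{1-\lambda}{F(I')}.$$

(i) In (1), $a_j$ is convex and $b_j$ is concave. So the interval of buyers at a convex combination of two prices contains the same combination of the two intervals. The inequality gives the claim. Applied to half-lines, it also shows that $1/S$ is convex where $S>0$.

(ii) Let $x(c)\le y'<y$ with $S(y)>0$, and put $t=(y-c)S(y)<R(c)$. The concave function $z\mapsto z-c-t/S(z)$ is positive at $x(c)$ and zero at $y$. Hence it is positive at $y'$.

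(iii) Profits are continuous in all prices, because $F$ has no atoms. By (i), the set $\{p:Q_j(p)>0,\ p-k_j\ge t/Q_j(p)\}$ is an interval for each $t>0$. So each profit is quasi-concave in the firm's own price.

We claim that it is also nonincreasing beyond a bound that does not depend on the other prices. Since $a_j(p)\ge p/\theta_j$, this is clear if $F$ has bounded support. Otherwise write the profit as
$$(p-k_j)S(a_j(p))\cdot\Big(1-\frac{S(b_j(p))}{S(a_j(p))}\Big)^+.$$
The second factor is nonincreasing in $p$. On each affine piece of $a_j$, the first factor is a positive multiple of $(a_j-c)S(a_j)$ for some real $c\le k_j/\Delta_j$. By (ii) and the monotonicity of $S$, this is nonincreasing once $p\ge\theta_jx(k_j/\Delta_j)$.

Prices can thus be restricted to compact intervals. A game on compact intervals with continuous payoffs that are quasi-concave in own actions has a pure equilibrium, by the Debreu–Fan–Glicksberg theorem. ∎

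### Proof of Proposition 1

In both parts let $J=\{1,\dots,u_K\}$.

(i) We implement the prices (5). Put $k_j=p_j$ for owned products and for products with zero demand. A manufacturer with zero demand cannot gain by raising its price.

Now let $u=u_s$ be exterior, with demand $q=S(x_s)-S(x_{s+1})>0$. If it raises its price by a small $t>0$, comparison with product $u-1$ gives $a_u\ge x_s+t/g_u$. Since $x_s$ maximizes $(y-c_s)S(y)$,
$$Q_u(p_u+t)\le\frac{(x_s-c_s)S(x_s)}{x_s-c_s+t/g_u}-S(x_{s+1}).$$
Equality holds at $t=0$. The function $\phi=1/Q_u$ is finite and convex near $p_u$, so it has a right derivative there, and
$$\phi'_+(p_u)\ge\frac{S(x_s)}{q^2g_u(x_s-c_s)}>0.$$
Define the markup
$$\mu=\frac{\phi(p_u)}{\phi'_+(p_u)}\le g_u(x_s-c_s)\frac q{S(x_s)}\le p_u,$$
and set $k_u=p_u-\mu$.

Convexity gives $\phi(p)\ge\phi(p_u)(p-k_u)/\mu$ wherever $Q_u(p)>0$. Thus $(p-k_u)Q_u(p)\le\mu q$ for all $p\ge k_u$, and $p_u$ is a best response. The profit $\mu q$ is at most $g_uR(c_s)(q/S(x_s))^2$. Summing gives (2).

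(ii) For $j$ in block $s$, set
$$k_j-k_{j-1}=\begin{cases}\Delta_jc_s&\text{if $j=u_s$ and $j$ is exterior},\\ \Delta_jx_s&\text{otherwise.}\end{cases}$$
Let $\hat m_j$ interpolate the costs of the chain linearly in quality. Convexity of costs gives $k_j\ge\hat m_j\ge m_j$. By (4) with $h_j=k_j-\hat m_j$, inequality (3) follows once we show that $y_{u_s}\le x_s$ for all $s$ in every pure equilibrium.

Suppose instead that type $x_s$ chooses a product $i<u_s$. Every interval $(x_s,x_s+t)$ has positive mass, since $x_s$ is a maximizer and $F$ has no atoms. So a positive mass of types above $x_s$ chooses $i$.

Let $i<l\le u_s$, and suppose that a positive mass of types above $x_s$ chooses $l-1$. Since $k_l\le p_{l-1}+\Delta_lx_s$, all of them strictly prefer $l$ at the price $k_l$. Hence $l$ is not owned. Its manufacturer can earn a positive profit at a price slightly above $k_l$, so it has positive sales in equilibrium. Its buyers lie above $x_s$, because $l>i$.

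By induction, $u=u_s$ is exterior, and both $u-1$ and $u$ are chosen by a positive mass of types above $x_s$. Therefore $y_u>\max\{x_s,y_{u-1}\}$ and $p_u=p_{u-1}+\Delta_uy_u$.

For $\max\{x_s,y_{u-1}\}<y\le y_u$, the price $p_{u-1}+\Delta_uy$ keeps all current buyers of $u$ and adds the types in $[y,y_u)$. It earns at least
$$\big[\Delta_u(y-c_s)+p_{u-1}-k_{u-1}\big]S(y)\cdot\Big(1-\frac{S(y_{u+1})}{S(y)}\Big),$$
with equality at $y=y_u$. Here $y_{n+1}=\infty$. By Lemma 2(ii), the first factor is strictly decreasing in $y$. The second is positive and nonincreasing. So manufacturer $u$ gains by lowering its price, a contradiction. ∎

### Proof of Proposition 2

The density is $(1+\eta)y^{-2-\eta}$ on $(1,\infty)$, so $F\in\mathcal C$. All limits below are as $\eta\to0$.

*Step 1: the integrated profit.* For $l\ge j$ we have $\bar c_j\le m_l/\Delta_j$. Taking $y=m_l/(\eta\Delta_j)$ gives $R(\bar c_j)\ge(1-\eta)y^{-\eta}$ for small $\eta$, and this tends to $r_l$. Lemma 1 yields $\liminf\Pi^*_\eta\ge B(r)$.

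*Step 2: the chain determined by a policy.* Take any sequence of policies and CCE with $\eta\to0$. We may assume $V>0$ throughout. Put $\kappa_j=\max\{k_j,1\}$. Pass to a subsequence on which $J$ is fixed, each $\kappa_j^{-\eta}$ converges, and each ratio $\kappa_i/\kappa_j$ converges in $[0,\infty]$.

Call $u\in J$ *terminal* if $\kappa_l/\kappa_u\to\infty$ for all $l\in J$ with $l>u$. The terminal products form a chain $u_1<\dots<u_K=\max J$. Put $\lambda_s=\lim\kappa_{u_s}^{-\eta}$. These limits are nonincreasing in $s$.

For every $l\in J$ with $l>u_{s-1}$,
$$\kappa_{u_s}=O(\kappa_l).\tag{6}$$
This is clear for $l\ge u_s$. If $l<u_s$, then $l$ is not terminal, so some offered $l'>l$ has $\kappa_{l'}=O(\kappa_l)$. Downward induction on $l$ completes the argument.

*Step 3: revenue.* Let $j$ lie in block $s$, with $y_j<\infty$. Type $y_j$ buys some $l\ge j$, so $y_j\ge k_l/\theta_n$. By (6),
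$$y_jS(y_j)\le\max\{1,y_j\}^{-\eta}\le\lambda_s+o(1).$$
By Lemma 1, revenue is at most $\sum_sD_s\lambda_s+o(1)$, uniformly over feasible prices.

*Step 4: rents.* Let $u=u_s$ be exterior. Choose $L\to\infty$ so slowly that $L\le1/\eta$ and $L\kappa_u=o(\kappa_l)$ for all offered $l>u$. Consider the deviation to $p'=L\kappa_u$, and put $H=p'/a_u(p')$.

For all prices of the others, (1) gives $\Delta_u\le H\le\theta_u$. Uniformly in those prices, $a_u(p')\to\infty$ and $b_u(p')/a_u(p')\to\infty$. Also $k_u/p'\to0$ and $L^\eta\to1$. So the deviation earns
$$(1+o(1))\,p'\,a_u(p')^{-1-\eta}=(\lambda_s+o(1))H.\tag{7}$$
In a CCE, manufacturer $u$ therefore earns at least $g_u\lambda_s-o(1)$. Costs and all other exterior profits are nonnegative. With Step 3, this gives
$$V\le\sum_s(D_s-g_{u_s})\lambda_s+o(1).\tag{8}$$

*Step 5: $\lambda_s\le r_{u_s}$.* Write $u=u_s$, and suppose that $r_u<r'<\lambda_s$. Put $P=(r')^{-1/\eta}$, so that $P/m_u\to0$. Revenue is at most $\theta_n$ and $V+W>0$. Hence $m_u\mathbb E Q_u\le\theta_n$, and
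$$P\,\mathbb E Q_u\to0.\tag{9}$$

Suppose that $u$ is owned. Then $a_u(k_u)\le\kappa_u/\Delta_u$ and $b_u(k_u)/\kappa_u\to\infty$. It follows that $\kappa_uQ_u\ge\min\{1,\Delta_u\}\lambda_s-o(1)$. Since $\kappa_u<P$ eventually, this contradicts (9).

Suppose that $u$ is exterior. Then $p'<P$ eventually. By (1), $p/a_u(p)$ is nonincreasing in $p$. So for any prices of the others, every price $p>P$ earns at most
$$\frac p{a_u(p)}\,a_u(p)^{-\eta}\le H\,(P/\theta_u)^{-\eta}=(r'+o(1))H.$$
By (9), prices $p\le P$ contribute $o(1)$ to its expected profit. Its equilibrium profit is thus at most $r'\,\mathbb EH+o(1)$. By (7) it could obtain $\lambda_s\mathbb EH-o(1)$. Since $\mathbb EH\ge\Delta_u$, this is a contradiction.

Because $\lambda_s$ is nonincreasing, Step 5 gives $\lambda_s\le\min_{t\le s}r_{u_t}$. By (8), $V\le A(r)+o(1)$ along the subsequence. The original sequence was arbitrary, so the claim follows. ∎

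### A selection lemma

**Lemma 3.** *On an $\varepsilon$-dense ladder, $A(r)\ge\Gamma(\varepsilon)B(r)$ for all $r\ge0$.*

*Proof.* Let $h_1<\dots<h_L$ be the indices $h$ with $r_h\ge r_j$ for all $j>h$. Put $t_l=\theta_{h_l}$ and $R_l=r_{h_l}$, with $t_0=0$ and $R_{L+1}=0$. Then $R_l$ is nonincreasing and
$$B(r)=\sum_l(R_l-R_{l+1})t_l.$$
Let $\gamma_l=\min\{\varepsilon t_l,\ t_l-t_{l-1}\}$, so that $\gamma_l\ge g_{h_l}$. For $I\subseteq\{1,\dots,L\}$, summation by parts along the chain $\{h_i:i\in I\}$ gives
$$A(r)\ge\sum_l(R_l-R_{l+1})C_l,\qquad C_l=\max_{i\in I,\ i\le l}t_i-\sum_{i\in I,\ i\le l}\gamma_i,$$
where an empty maximum is zero. Fix an integer $N\ge1$. It suffices to find a random $I$ with $\mathbb EC_l\ge t_l(\rho+\dots+\rho^{N-1})/N$ for every $l$.

Put $d_l=(t_l-t_{l-1})/\gamma_l\ge1$ and $\tau_l=d_1+\dots+d_l$. Let $t(z)=t_l$ on $(\tau_{l-1},\tau_l]$, and $t(z)=0$ for $z\le0$. Draw $Z$ uniformly from $[0,N)$. Put $l$ in $I$ when $(\tau_{l-1},\tau_l]$ meets the lattice $Z+N\mathbb Z$.

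Then $\Pr(i\in I)\le d_i/N$, so the sum in $C_l$ has expectation at most $t_l/N$. The last lattice point at or below $\tau_l$ is uniform on $(\tau_l-N,\tau_l]$. Therefore
$$\mathbb EC_l\ge\frac1N\Big(\int_{\tau_l-N}^{\tau_l}t\ -\ t_l\Big).\tag{10}$$

Let $\psi$ be the piecewise linear function on $[0,\infty)$ with $\psi(i)=\rho^i$ at the integers. It is convex, and $\psi(z+1)=\rho\,\psi(z)$. Consequently
$$\psi(z)\ge1-\varepsilon z,\qquad\psi(z+d)\ge(1-\varepsilon d)\psi(z)\quad(z\ge0,\ d\ge1).\tag{11}$$
We prove by induction on $l$ that, for all $z\ge0$,
$$\int_{\tau_l-z}^{\tau_l}t\ \ge\ t_l\,\frac{1-\psi(z)}\varepsilon.\tag{12}$$
The case $l=0$ is trivial. If $z\le d_l$, the integral is $zt_l$ and the first inequality in (11) applies. If $z>d_l$, use $t_{l-1}=t_l-d_l\gamma_l\ge(1-\varepsilon d_l)t_l$. By the induction hypothesis, the integral is at least
$$t_l\Big[d_l+(1-\varepsilon d_l)\frac{1-\psi(z-d_l)}\varepsilon\Big]=t_l\,\frac{1-(1-\varepsilon d_l)\psi(z-d_l)}\varepsilon.$$
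The second inequality in (11) now gives (12).

At $z=N$, the right side of (12) is $t_l(1+\rho+\dots+\rho^{N-1})$. Substituting in (10) completes the proof. ∎

### Proof of Proposition 3

Given a market with $F\in\mathcal C$, put $r_j=R(\bar c_j)$ for efficient $j$ and $r_j=0$ otherwise. The slope $\bar c_j$ equals the slope at the first efficient product $l\ge j$. Hence $B(r)=\Pi^*$ by Lemma 1.

Take a chain attaining $A(r)$, and cut it just before its first product $u$ with $r_u=0$, if there is one. Its value is unchanged. The remaining chain is admissible, since $R(c_s)\ge r_{u_s}>0$. Thus
$$\sum_s(D_s-g_{u_s})R(c_s)\ge A(r).\tag{13}$$
Proposition 1(i) gives $G\ge\min A/B$. Proposition 2, with continuity and homogeneity, gives the reverse inequality, even when CCE are allowed.

If $1\in O$, the ladder is $\varepsilon$-dense for some $\varepsilon<1$, so $G>0$ by Lemma 3. If $1\notin O$, then $r=(1,0,\dots,0)$ has $A(r)=0<B(r)$. ∎

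### Proof of Proposition 4

(i) By (13) and Lemma 3, some admissible chain makes the right side of (3) at least $\Gamma(\varepsilon)\Pi^*$. Apply the two parts of Proposition 1.

(ii) Apply Proposition 2 with $r_j=1/\theta_j$. Since $m_{j+1}/m_j\to\infty$, costs are convex for small $\eta$. We have $B(r)=1+\beta$.

In any chain, the first term of the sum defining $A(r)$ is at most $1$. For $s\ge2$ and $N=u_s-u_{s-1}$, term $s$ equals
$$\frac{\theta_{u_s-1}-\theta_{u_{s-1}}}{\theta_{u_s}}=\rho-\rho^N=\varepsilon(\rho+\dots+\rho^{N-1})\le\varepsilon N\,\Gamma(\varepsilon).$$
These values of $N$ sum to at most $n-1$. Hence $A(r)\le1+\beta\,\Gamma(\varepsilon)$, and a small enough $\eta$ proves the claim.

(iii) We have $1-\Gamma=\min_N\{1/N+h(N)\}$, where $h(N)=N^{-1}\sum_{i=0}^{N-1}(1-\rho^i)$. The function $h$ is nondecreasing, and
$$\frac{\varepsilon(N-1)}2-\frac{\varepsilon^2N^2}6\le h(N)\le\frac{\varepsilon(N-1)}2.$$
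Taking $N=\lceil\sqrt{2/\varepsilon}\,\rceil$ gives $1-\Gamma\le\sqrt{2\varepsilon}$.

For $N\le4/\sqrt\varepsilon$, the expression being minimized is at least $1/N+\varepsilon N/2-O(\varepsilon)\ge\sqrt{2\varepsilon}-O(\varepsilon)$. For larger $N$, monotonicity gives $h(N)\ge2\sqrt\varepsilon-O(\varepsilon)$. ∎

### Proof of Proposition 5

Put $\delta=\sqrt{6\varepsilon\ln(1/\varepsilon)}$. If $\delta\ge1$ or $\Pi^*=0$, offering nothing suffices. Assume otherwise.

*Step 1: the chain.* Let $u_1=1$. Let $u_s$ be the first index with $(1-\delta)\theta_{u_s}\ge\theta_{u_{s-1}}$, for as long as one exists. For each $j$, the last chain product $u(j)\le j$ satisfies $\theta_{u(j)}\ge(1-\delta)\theta_j$. With $R_j=R(\bar c_j)$ and $R_{n+1}=0$,
$$\Pi_c:=\sum_sD_sR(c_s)\ge\sum_sD_sR_{u_s}=\sum_j(R_j-R_{j+1})\theta_{u(j)}\ge(1-\delta)\Pi^*.$$
Discard the final blocks with $R(c_s)=0$. The chain is now admissible, and $\Pi_c\le\Pi^*$ because the prices (5) earn $\Pi_c$.

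For $s\ge2$, define the *depth* $z_s(j)$ of product $j$, and two constants:
$$z_s(j)=\frac{\theta_{u_s}-\theta_j}{\varepsilon\theta_{u_s}},\qquad Z_s=z_s(u_{s-1}),\qquad e_s=\varepsilon\theta_{u_s}(x_s-c_s).$$
For $j$ in block $s$ we have $z_s(j-1)-z_s(j)\le1$. Also $\delta/\varepsilon\le Z_s\le1/\varepsilon$ and $e_sZ_sS(x_s)=D_sR(c_s)$. Hence
$$X:=\sum_{s\ge2}e_sS(x_s)\le(\varepsilon/\delta)\,\Pi^*.$$

*Step 2: the policy.* Let $\alpha(z)=6/(z+6)$. Offer the products $j\le u_K$ and set $k_1=\theta_1x_1$. For $j$ in block $s\ge2$, set
$$k_j-k_{j-1}=\Delta_jx_s-e_s\int_{z_s(j)}^{z_s(j-1)}\alpha.$$
Since $0\le\alpha\le1$, this increment lies between $\Delta_jc_s$ and $\Delta_jx_s$. So $k_j\ge\hat m_j\ge m_j$, with $\hat m$ as in the proof of Proposition 1.

*Step 3: the owner's profit.* Draw prices from the given distribution and, independently, a customer $v$. Let $j$ be the customer's choice, and let $\zeta_s$ be $z_s(j)$ truncated to $[0,Z_s]$. Then
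$$w_j\ge k_j-\hat m_j=\theta_1(x_1-c_1)\mathbf 1_{j\ge1}+\sum_{s\ge2}e_s\int_{\zeta_s}^{Z_s}(1-\alpha),$$
where $w_0=0$. All terms are nonnegative, and every $v\ge x_1$ buys some product. Moreover $\int_0^{Z_s}\alpha\le\ell:=6\ln(1+1/(6\varepsilon))$. Keeping term $s$ only when $v\ge x_s$, we obtain
$$V\ge\Pi_c-\ell X-\Lambda,\qquad\Lambda:=\sum_{s\ge2}e_s\,\mathbb E[\zeta_s\mathbf 1_{v\ge x_s}].\tag{14}$$

*Step 4: the rivals' profits.* Let manufacturer $i$ in block $s\ge2$ deviate to the fixed price $k_i+4e_s$. Consider a draw with $v\ge x_s$ and $z_s(i)\le\zeta_s/2-3$. The original choice $j$ then satisfies $j<i$.

We have $p_j\ge k_j$, and $k_l-k_{l-1}\le\Delta_lv$ for all $l\le i$. So the customer's gain from switching to $i$ is at least
$$e_s\int_{z_s(i)}^{\zeta_s}\alpha-4e_s=e_s\Big(6\ln\frac{\zeta_s+6}{z_s(i)+6}-4\Big)\ge e_s(6\ln2-4)>0.$$
Since $j$ was the customer's best choice, the deviation wins this customer.

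Depths in block $s$ start at $0$ and increase in steps of at most $1$ until they reach $Z_s$. So at least $\zeta_s/2-3$ manufacturers of the block satisfy the depth condition. Summing the regret inequalities over all manufacturers gives
$$W+\xi\ge\sum_{s\ge2}4e_s\,\mathbb E\big[(\zeta_s/2-3)\mathbf 1_{v\ge x_s}\big]=2\Lambda-12X.\tag{15}$$

*Step 5: combining the bounds.* Add twice (14) to (15) and use $V+W\le\Pi^*$. This yields
$$V\ge2\Pi_c-\Pi^*-(2\ell+12)X-\xi.$$
For $\varepsilon\le1/6$ we have $2\ell+12\le12\ln(1/\varepsilon)$, so $(2\ell+12)X\le2\delta\,\Pi^*$. Thus $V\ge(1-4\delta)\Pi^*-\xi$, and $4\sqrt6<10$. ∎

Distributions with arbitrarily small $\xi$ always exist, even when $F$ has atoms. Take a mixed equilibrium on fine finite grids that start at $k_j$ and reach a high cap. Rounding a price down to the grid loses at most the mesh. A price $p$ above the cap earns at most $pS(p/\theta_n)$, which tends to zero.

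### Proof of Proposition 6

A log-concave density lies in $\mathcal C$ and has a log-concave $S$. The markup $x(c)-c$ is the unique maximizer over $d>0$ of $\ln d+\ln S(c+d)$. This function has decreasing differences in $(c,d)$, so the markup is nonincreasing in $c$.

Apply Proposition 1(i) to the chain of all efficient products $j$ with $R(\bar c_j)>0$. Then $V+W=\Pi^*$. Write $R_s=R(c_s)$ and $R_{K+1}=0$. The monotonicity of the markup gives $R_{s+1}/R_s\le S(x_{s+1})/S(x_s)$. By (2),
$$W\le\sum_s\varepsilon\theta_{u_s}(R_s-R_{s+1})=\varepsilon\sum_sD_sR_s=\varepsilon\,\Pi^*.\qquad∎$$
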